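\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Tight Bounds on the Size of $\delta$-Optimal Committees\\ in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax Chamberlin--Courant elections in $\R^d$, where the dimension $d$ is part of the input. Let $\sigma^\star$ be the best minimax score of a committee with $k$ members. A committee is \emph{$\delta$-optimal} if every voter has a member within $\delta$ times the distance to her rank-$\sigma^\star$ candidate. We ask how many members a polynomial-time algorithm needs in order to be $\delta$-optimal.

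For every fixed $\delta>1$, $O(k\min\{d,\log k\})$ members suffice. Our main theorem is that this is nearly optimal for every $\delta<\sqrt3$: unless NP has randomized quasi-polynomial algorithms, one cannot guarantee $k\max\{d,\log k\}^{1-\epsilon}$ members for any fixed $\epsilon>0$. The proof embeds a random lift of an arbitrary hypergraph into Euclidean space through a Reed--Muller code. For $\delta^2=3+\epsilon$ with small $\epsilon>0$, the answer is $\Theta(k/\epsilon)$, the lower bound assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The same bounds hold for Euclidean $k$-supplier, and we prove unconditional analogues for the worst-case score.
\end{abstract}

\section{Introduction}

In a multiwinner election, $n$ voters rank $m$ candidates and a committee of $k$ candidates is chosen. The minimax Chamberlin--Courant rule~\cite{CC} charges each voter the rank of her favorite committee member, and selects a committee that minimizes the largest charge. We write $\sigma^\star$ for the optimal value. The election is \emph{Euclidean} if voters and candidates are points of $\R^d$ and each voter ranks the candidates by distance.

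Sonar, Suri and Xue~\cite{SSX} proved that $\sigma^\star$ is NP-hard to approximate within $m^{1-\epsilon}$, already in the plane. They proposed two ways around this. One is to add seats: score $\sigma^\star$ can be reached with $(1+\epsilon)k$ members in the plane, and with a logarithmic factor more than $k$ in higher dimensions. The other is to relax distances. They call a committee \emph{$\delta$-optimal} if each voter has a member within $\delta$ times the distance to her rank-$\sigma^\star$ candidate, and they find a $3$-optimal committee with $k$ members.

These two results lie at opposite ends of one trade-off. At $\delta=1$ the committee grows by a logarithmic factor, and at $\delta=3$ it does not grow at all. We study what happens in between. It turns out that the logarithm survives almost intact until $\delta$ reaches $\sqrt3$, after which the factor falls off as $1/(\delta-\sqrt3)$.

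\medskip\noindent{\bf Remark:}
We let the dimension grow with the input, as it does when voters and candidates are described by their positions on many issues. Every preference profile is Euclidean in a high enough dimension. Thus geometry cannot improve a dimension-free guarantee that mentions only ranks. The $\delta$-optimality criterion with $\delta>1$ lets us measure how much it does help.

\subsection{Our Results}

\begin{enumerate}
\item Fix $1\le\delta<\sqrt3$ and $\epsilon>0$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm finds a $\delta$-optimal committee of size $k(\log(m+n))^{1-\epsilon}$, even if $d=O(\log(m+n))$ (Theorem~\ref{thm:main}). So in this range no algorithm is much better than greedy set cover, which ignores both the geometry and the slack. This is our main result. Under the $\ell_1$ distance the size bound holds for every $\delta<3$ (Corollary~\ref{cor:l1}).

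\item For $\delta^2=3+\epsilon$ with $0<\epsilon\le1$, a deterministic polynomial-time algorithm finds a $\delta$-optimal committee of size $144k/\epsilon$ in every dimension (Theorem~\ref{thm:above}). For $\epsilon\le1/8$, this is optimal up to an absolute constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:near}).

\item For every fixed $\delta>1$, a $\delta$-optimal committee of size $O(k\min\{d,\log k\})$ can be found in expected polynomial time (Theorem~\ref{thm:all}). This uses standard tools, and shows that the first result is nearly tight in both $d$ and $k$.

\item Without any complexity assumption, we bound the rank that $k$ members can always guarantee when distances are relaxed by a factor $\delta$ (Theorem~\ref{thm:score}). Over all dimensions, the worst case is $(m/k)\log k$ up to a power of $\log\log k$ for fixed $1<\delta<\sqrt3$. It is $\Theta(m/(\epsilon k))$ for $\delta^2=3+\epsilon$ with $\epsilon$ small.
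\end{enumerate}

We do not determine the best $\delta$ attainable with exactly $k$ members. Also, at the single value $\delta=\sqrt3$ our bounds leave a gap between roughly $\sqrt{\log k}$ and $\log k$.

\section{Related Work}

For $\delta=1$ the task is to hit balls with given points. This has an approximation scheme in the plane~\cite{MR}. In fixed dimension it has an $O(\log k)$-approximation through $\epsilon$-nets~\cite{HW,BG}. The logarithm in the size of such nets is necessary for $d\ge4$~\cite{PT} and, by recent work, for $d=3$~\cite{Balls}. Those lower bounds concern exact containment, and do not provide a constant distance margin between the points inside a ball and the points outside it.

Once $\sigma^\star$ is guessed, finding a $\delta$-optimal committee is an instance of \emph{priority $k$-supplier}. With exactly $k$ suppliers, the best factor in general metrics is $3$~\cite{HS,Ple}. In Euclidean space, Nagarajan, Schieber and Shachnai~\cite{NSS} obtained $1+\sqrt3$. Lee, Nagarajan and Wang~\cite{LNW} extended this to priorities, which yields a $(1+\sqrt3)$-optimal committee of size $k$. Factors below $\sqrt7$ are NP-hard for Euclidean $k$-supplier~\cite{FG}, and $\delta<2$ is NP-hard for committees~\cite{SSX}. These two reductions do not exclude a solution with a constant factor more members.

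Our reduction draws on several sources. Cohen-Addad, Karthik and Lee~\cite{CKL} used the fact that covering $t$-sets by $(t-1)$-sets embeds in $\ell_2$ with a distance gap of $\sqrt3$. Guruswami and Sandeep~\cite{GS} studied the minimization version of that covering problem and asked about its hardness; they also proved hardness for simple hypergraphs by a randomized reduction. Instances of the type in~\cite{CKL} are too large for our main theorem. We therefore replace the coordinate directions by minimum-weight words of a Reed--Muller code, in the spirit of the short code~\cite{Short}. To analyze the lift we use hypergraph containers~\cite{BMS,ST}, in the form due to Campos and Samotij~\cite{CS}.

\section{Preliminaries}

An election consists of a set $\C$ of $m$ candidates and a set $V$ of $n$ voters, given as points of $\R^d$ with rational coordinates. Points may coincide, and ties in the rankings are broken arbitrarily. The score of a committee is the maximum, over all voters, of the rank of the voter's favorite member. Given $k\ge2$, let $\sigma^\star$ be the least score of a committee with at most $k$ members.

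Let $d_v(\sigma)$ be the distance from $v$ to her rank-$\sigma$ candidate. The \emph{$\delta$-score} of $T\subseteq\C$ is the least $\sigma$ such that every voter $v$ has a member of $T$ within distance $\delta\, d_v(\sigma)$. A committee of any size is \emph{$\delta$-optimal} if its $\delta$-score is at most $\sigma^\star$.

Our algorithms work with arbitrary radii $r_v$. Let $B_v=\{c\in\C:|c-v|\le r_v\}$, which we assume nonempty. A \emph{$\delta$-cover} is a set $T\subseteq\C$ with a member within $\delta r_v$ of each voter $v$. Let
\[
\tau^*=\min\Big\{\sum_{c\in\C} y_c \;:\; y\ge0,\ \sum_{c\in B_v}y_c\ge1\text{ for all }v\in V\Big\}.
\]
For an election we take $r_v=d_v(\sigma)$, where $\sigma$ is the least rank for which $\tau^*\le k$. Then $\sigma\le\sigma^\star$, so every $\delta$-cover is $\delta$-optimal.

We may assume that the radii are positive rationals. Indeed, rounding a radius up by a factor at most $1+\eta$ does not increase $\tau^*$, and loses a factor $1+\eta$ in $\delta$. A zero radius can be replaced by a rational smaller than $1/\delta$ times the least positive distance in the instance.

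For a finite set $W$, we write $W_\rho$ for a random subset that contains each element independently with probability $\rho$. A \emph{vertex cover} of a hypergraph is a set of vertices that meets every edge.

\section{Hardness Results}

We reduce from vertex cover in $K$-uniform hypergraphs. For a hypergraph on $N$ vertices, the \emph{$q$-gap problem} is to distinguish two cases: some vertex cover has size at most $N/q$ (yes), or every vertex cover has size at least $N/8$ (no).

Dinur, Guruswami, Khot and Regev~\cite{DGKR} proved that, for constants $K\ge3$ and $\eta>0$, it is NP-hard to distinguish a minimum vertex cover of size at most $(\frac1{K-1}+\eta)N$ from one of size at least $(1-\eta)N$. In particular, the $(K/2)$-gap problem is NP-hard for every constant $K\ge4$. We also need a version in which $q$ grows and $K$ stays nearly linear in $q$.

\begin{lemma}\label{lem:source}
Let $\phi$ be a 3-CNF formula of size $\nu$, and let $q\ge2$ be a power of two. In time $N^{O(K)}$ one can construct an instance of the $q$-gap problem with $K=O(q\log q)$ and $q\le K\le N\le\nu^{O(\log q)}$. It is a yes-instance if $\phi$ is satisfiable, and a no-instance otherwise.
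\end{lemma}

The proof is in Appendix~\ref{app:source}. Now fix a $K$-uniform hypergraph $H$ on $N$ vertices, with $2\le K\le N$. We first turn $H$ into a problem of covering points by lines in a finite vector space. We then place these points and lines in Euclidean space.

\paragraph{Points and lines.}
Fix a prime $p$, a linear code $\Omega\subseteq\F_p^A$ of dimension $t$, and pairwise linearly independent words $b_1,\dots,b_{2K}\in\Omega$. We specify the code later. Let $\rho$ be the power of $1/2$ with $\frac1{16KN}<\rho\le\frac1{8KN}$, and put
\[
\kappa=\frac1{2000},\qquad \xi=\frac1{128K^2N},\qquad \theta=\frac{\kappa\rho\xi}{2}.
\]
Let $M=p^\ell$ be the least power of $p$ that is at least $\theta^{-K}$. A \emph{point} is an element $z=(z_1,\dots,z_\ell)$ of $\Omega^\ell$. The \emph{line} through $z$ in direction $i$ is
\[
\{(z_1+\gamma_1b_i,\dots,z_\ell+\gamma_\ell b_i):\gamma\in\F_p^\ell\}.
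\]
There are $M^t$ points. Each line has $M$ points, each point lies on $2K$ lines, and two distinct lines share at most one point. For fixed $p$,
\begin{equation}\label{eq:size}
\log (M^t)=O(tK\log N).
\end{equation}

\paragraph{Candidates and voters.}
A \emph{slot} is a pair consisting of a line and a vertex of $H$, called its label. Let $W$ be the set of slots, so $|W|=2KNM^{t-1}$. A \emph{pattern at $z$} is a set of $K$ slots that lie on distinct lines through $z$ and whose labels form an edge of $H$.

We \emph{select} the slots of a random set $W_\rho$. The candidates are the lines that carry a selected slot. The voters are the points at which some pattern consists entirely of selected slots. Thus each voter lies on at least $K$ and at most $2K$ candidates. Let $\mu=\rho|W|$. Then $M^{t-1}/8<\mu\le M^{t-1}/4$. Since $t\ge2$, we have $\mu\ge1000N$.

\paragraph{The yes case.}

\begin{lemma}\label{lem:yes}
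Suppose $H$ has a vertex cover of size at most $N/q$. With probability at least $0.9$, some set of at most $10\mu/q$ candidates contains a line of every pattern of selected slots.
\end{lemma}
\begin{proof}
Take the lines of all selected slots whose labels are in the cover. The expected number of such slots is at most $\mu/q$, and Markov's inequality applies.
\end{proof}

\paragraph{The no case.}
We must show that the lift does not create small covers. We use the following form of the hard-core container lemma of~\cite{CS}. Its constants do not depend on $K$, which is essential here. Its short proof is reproduced in Appendix~\ref{app:containers}.

\begin{lemma}\label{lem:containers}
Let $\I$ be a nonempty family of subsets of $W$ that is closed under taking subsets. Let $0<\theta\le1/2$ and $0<\xi<1$. There is a collection of pairs $(S,R)$ of disjoint subsets of $W$, no two with the same $S$, such that:
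\begin{enumerate}
\item[(i)] every $I\in\I$ satisfies $S\subseteq I\subseteq S\cup R$ for some pair;
\item[(ii)] every pair satisfies $|S|\le2\theta|W|/\xi$ and $\Pr[R_\theta\in\I]\ge(1-\theta)^{\xi|W|}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:no}
Suppose every vertex cover of $H$ has size at least $N/8$. With probability at least $0.99$, no set of at most $\kappa\mu$ candidate lines covers all the voters.
\end{lemma}
\begin{proof}
We will twice use the estimate
\begin{equation}\label{eq:count}
\sum_{S\subseteq W,\ |S|\le\kappa\mu}\rho^{|S|}\le128^{\kappa\mu}(1+\rho/128)^{|W|}\le\exp(5\kappa\mu+\mu/128).
\end{equation}

Fix a set $Q$ of at most $\kappa\mu$ slots. Call a point \emph{free} if it lies on no line of $Q$. At most $\kappa\mu M\le M^t/4$ points are not free. Let $\I_Q$ consist of the sets of slots that contain no pattern at a free point. If the lines of $Q$ cover all voters, then $W_\rho\in\I_Q$. This event is independent of the event $Q\subseteq W_\rho$, because patterns at free points use no slot of $Q$.

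We claim that
\begin{equation}\label{eq:large}
\Pr[R_\theta\in\I_Q]<(1-\theta)^{\xi|W|}\qquad\text{whenever }|W\setminus R|\le|W|/32 .
\end{equation}
The lines through a point carry $2KN$ slots, and on average over the points at most $KN/16$ of these are missing from $R$. So at least half of the points have fewer than $KN/8$ missing slots. At such a point, fewer than $N/8$ labels are missing on $K$ or more of the $2K$ lines. These labels do not form a vertex cover, so some edge of $H$ avoids them. Each vertex of this edge is present in $R$ on more than $K$ of the lines. We can therefore assign distinct lines to its vertices greedily, which gives a pattern inside $R$.

Hence $R$ contains a pattern at each of $F\ge M^t/4$ free points. Fix one pattern at each, and let $X$ count those contained in $R_\theta$. Two of these patterns share at most one slot, since two lines share at most one point. Each slot is in at most $M$ of them. Thus $\E X=F\theta^K$. Let $\Delta$ be the sum, over ordered pairs of intersecting (possibly equal) patterns, of the probability that both lie in $R_\theta$. Since $M\theta^{K-1}\ge1$,
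\[
\Delta\le F\theta^K+FKM\theta^{2K-1}\le2FKM\theta^{2K-1}.
\]
Janson's inequality~\cite{JLR} states that $\Pr[X=0]\le\exp(-(\E X)^2/(2\Delta))$. It gives
\[
\Pr[R_\theta\in\I_Q]\le\exp\Big(-\frac{F\theta}{4KM}\Big)\le\exp\Big(-\frac{\theta|W|}{32K^2N}\Big)=e^{-4\xi\theta|W|}.
\]
As $1-\theta\ge e^{-2\theta}$, this proves \eqref{eq:large}.

Now apply Lemma~\ref{lem:containers} to $\I_Q$. Every pair has $|S|\le2\theta|W|/\xi=\kappa\mu$, and by \eqref{eq:large} it has $|W\setminus R|>|W|/32$. Using \eqref{eq:count},
\[
\Pr[W_\rho\in\I_Q]\le\sum_{(S,R)}\rho^{|S|}(1-\rho)^{|W|/32-\kappa\mu}\le\exp(6\kappa\mu+\mu/128-\mu/32).
\]
Finally, suppose that at most $\kappa\mu$ candidates cover all voters. Choosing one selected slot on each gives a set $Q\subseteq W_\rho$ with $W_\rho\in\I_Q$. Sum over $Q$, using independence and \eqref{eq:count}. The probability that such a $Q$ exists is at most $\exp(11\kappa\mu-\mu/64)\le e^{-\mu/100}<0.01$.
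\end{proof}

\paragraph{The Reed--Muller embedding.}
The two lemmas give a gap of order $q$, which is about $K$. By \eqref{eq:size}, this gap is nearly logarithmic in the number of points if $t$ is polylogarithmic in $K$. So we need very many directions in a space of small dimension, any two of which behave almost like two coordinate directions.

Let $p\ge3$, $s=\lceil\log_p2K\rceil+1$ and $A=\F_p^s$. Let $\Omega$ consist of the polynomial functions $A\to\F_p$ of total degree at most $p-1$. For fixed $p$,
\[
t=\binom{s+p-1}{p-1}=O\big((\log K)^{p-1}\big).
\]
Choose pairwise non-proportional nonzero linear forms $h_1,\dots,h_{2K}$ on $A$, and let $b_i=1-h_i^{p-1}$. This word is the indicator function of the hyperplane $A_i=\ker h_i$, which has $w=p^{s-1}$ elements.

We use two cases of the minimum distance formula for generalized Reed--Muller codes~\cite{KLP}. A nonzero function on $A$ of degree at most $p-1$ has support of size at least $w$. A nonzero function of degree at most $p$ has support of size at least $(1-1/p)w$.

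\begin{lemma}\label{lem:code}
If $P\in\Omega$ is not a scalar multiple of $b_i$, then $P$ is nonzero on at least $(1-1/p)w$ elements of $A\setminus A_i$.
\end{lemma}
\begin{proof}
These elements form the support of $h_iP$, which has degree at most $p$. So it suffices to show that $h_iP$ is not the zero function. If it were, then $P-P(0)b_i$ would be a nonzero word of $\Omega$ supported in $A_i\setminus\{0\}$. That set has fewer than $w$ elements.
\end{proof}

For a point $z$ and $a\in A$, write $z(a)=(z_1(a),\dots,z_\ell(a))$. Take orthonormal vectors $e_{a,\gamma}$ for $a\in A$ and $\gamma\in\F_p^\ell$. We place a voter $z$, and a candidate line through $z'$ in direction $i$, respectively at
\begin{equation}\label{eq:embed}
\sum_{a\in A}e_{a,z(a)}\qquad\text{and}\qquad\sum_{a\in A\setminus A_i}e_{a,z'(a)} .
\end{equation}
The second vector does not depend on the choice of $z'$ on the line, as $b_i$ vanishes outside $A_i$. The squared distance between the two vectors is
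\[
w+2\,\big|\{a\in A\setminus A_i:z(a)\ne z'(a)\}\big| .
\]
This equals $w$ if $z$ is on the line. Otherwise some $z_j-z'_j$ is not a multiple of $b_i$, and by Lemma~\ref{lem:code} the squared distance is at least $(3-2/p)w$. We call a candidate \emph{near} to the voter in the first case and \emph{far} in the second.

\begin{theorem}\label{thm:main}
Fix $1\le\delta<\sqrt3$ and $0<\epsilon<1$. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm computes a $\delta$-optimal committee of size $O(k(\log(m+n))^{1-\epsilon})$ for Euclidean elections. This holds even if $d=O(\log(m+n))$. In particular, size $k\max\{d,\log k\}^{1-\epsilon}$ cannot be guaranteed.
\end{theorem}
\begin{proof}
Fix a prime $p\ge3$ with $3-2/p>\delta^2$. Given a formula of size $\nu$, let $q$ be the least power of two that is at least $(\log\nu)^{2/\epsilon}$. Apply the construction to the hypergraph of Lemma~\ref{lem:source}, and set $k=\lfloor10\mu/q\rfloor$.

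Next we equalize the numbers of near candidates. Give each voter $z$ a private block of $w$ new coordinates, on which all existing vectors are zero. If $z$ lies on $j$ candidate lines, add $2K-j$ \emph{padding} candidates, located at the vector of $z$ with her block set to ones. They are at squared distance $w$ from $z$. Two distinct voters are at squared distance at least $2w$, by the minimum distance of $\Omega$. So the padding candidates of $z$ are at squared distance at least $3w$ from every other voter. Each voter now has exactly $2K$ near candidates, and all others are far.

Choose a constant $\eta>0$ with $(1-\eta)\sqrt{3-2/p}>(1+\eta)\delta$. Multiply all vectors by a random sign matrix with $d=O(\log(m+n))$ rows. With probability at least $0.99$, this preserves all distances within a factor $1\pm\eta$, up to a common scale~\cite{Ach}. Every far distance then exceeds $\delta$ times every near distance.

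By \eqref{eq:size}, the logarithms of $m+n$ and of the running time of this reduction are
\[
O(tK\log N)=O\big(q(\log q)^{p+1}\log\nu\big)\le q^{1+\epsilon/2+o(1)} .
\]
So the reduction is quasi-polynomial, and $k(\log(m+n))^{1-\epsilon}=o(kq)=o(\mu)$.

Run the supposed algorithm. Accept if its output has at most $\kappa\mu$ members and contains a near candidate of every voter.

If the formula is satisfiable, then with probability at least $0.89$ the projection succeeds and Lemma~\ref{lem:yes} gives $\sigma^\star\le2K$. Each $d_v(\sigma^\star)$ is then a near distance, so a $\delta$-optimal committee contains a near candidate of every voter. Thus we accept when $\nu$ is large.

Conversely, suppose we accept. Replace each padding candidate in the output by a candidate line through its voter. This gives at most $\kappa\mu$ candidate lines covering all voters. For an unsatisfiable formula, this has probability at most $0.01$ by Lemma~\ref{lem:no}.
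\end{proof}

Before the projection, all vectors have entries in $\{0,1\}$, so their squared Euclidean distances are their $\ell_1$ distances. Omitting the projection and choosing $p$ with $3-2/p>\delta$ gives the following.

\begin{corollary}\label{cor:l1}
Fix $1\le\delta<3$ and $0<\epsilon<1$. Under the assumption of Theorem~\ref{thm:main}, no polynomial-time algorithm computes a $\delta$-optimal committee of size $O(k(\log(m+n))^{1-\epsilon})$ for elections under the $\ell_1$ distance in unbounded dimension.
\end{corollary}

The $3$-optimal algorithm of~\cite{SSX} uses only the triangle inequality. So in $\ell_1$ the required factor drops from nearly logarithmic to $1$ exactly at $\delta=3$.

Returning to Euclidean elections, the trivial code gives larger instances but a slightly better distance gap.

\begin{theorem}\label{thm:near}
The following hold for Euclidean elections of unbounded dimension.
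\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ such that, for each fixed $0<\epsilon\le1/8$, no polynomial-time algorithm computes a $\sqrt{3+\epsilon}$-optimal committee of size at most $c_0k/\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(ii)] For each fixed $0<\epsilon<1/2$, no polynomial-time algorithm computes a $\sqrt3$-optimal committee of size $O(k(\log(m+n))^{1/2-\epsilon})$, unless NP has randomized quasi-polynomial algorithms.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $p=2$, $A=\{1,\dots,2K\}$ and $\Omega=\F_2^A$, so $t=2K$. Let $b_i$ be the $i$-th unit vector and $A_i=\{i\}$. Place the candidates as in \eqref{eq:embed}. For each voter $z$, fix a pattern of selected slots at $z$, and let $D_z$ be the set of its $K$ directions. With $c=1/(2K)$, place $z$ at
\[
\sum_{a\in D_z}(1-c)\,e_{a,z(a)}+\sum_{a\notin D_z}e_{a,z(a)} .
\]
The $K$ lines of the pattern are at squared distance $(1-c)^2+(K-1)c^2=1-3c/2$ from $z$. Any other line through $z$ is at squared distance $1+Kc^2$. A line that misses $z$ disagrees with $z$ in some coordinate $a$ other than its direction. Compared with the parallel line through $z$, this adds at least $2(1-c)$ to the squared distance. So such a line is at squared distance at least
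\[
3-7c/2>(3+c)(1-3c/2).
\]
Thus the top $K$ candidates of $z$ are the lines of her pattern. Moreover, if $\delta^2\le3+c$, then a committee with $\delta$-score at most $K$ contains a line through every voter.

Set $k=\lfloor10\mu/q\rfloor$. In the yes case, Lemma~\ref{lem:yes} gives $\sigma^\star\le K$ with probability at least $0.9$. In the no case, Lemma~\ref{lem:no} applies. As before, an algorithm that returns $\delta$-optimal committees of size at most $\kappa qk/10$ therefore solves the $q$-gap problem with bounded error.

For (i), use the instances of~\cite{DGKR} with $K=\lfloor1/(2\epsilon)\rfloor$ and $q=K/2$. Then $\epsilon\le c$ and $q=\Omega(1/\epsilon)$, and the election has size $N^{O(K^2)}$. For (ii), use Lemma~\ref{lem:source} with $q$ as in the proof of Theorem~\ref{thm:main}. Now $\log(m+n)=O(K^2\log N)\le q^{2+\epsilon/2+o(1)}$, so $(\log(m+n))^{1/2-\epsilon}=o(q)$.
\end{proof}

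In both constructions a single radius works for all voters. Hence both theorems also hold for the ordinary Euclidean $k$-supplier problem, with $\delta$ as the approximation factor for the radius.

\section{Approximation above $\sqrt3$}\label{sec:above}

We now match Theorem~\ref{thm:near}(i). Let $0<\epsilon\le1$ be rational and $\delta^2=3+\epsilon$. The algorithm starts with $T=\emptyset$ and scans the voters in nondecreasing order of radius. Whenever the current voter $v$ has no member of $T$ within $\delta r_v$, it \emph{serves} $v$ by adding one candidate $g\in B_v$ to $T$. The output is a $\delta$-cover, and the only issue is the choice of $g$.

For each candidate $f$ we maintain a polyhedron $P_f$, initially $\R^d$. It records where an unsatisfied voter close to $f$ can still be. When $v$ is served by $g$, we intersect $P_f$, for every $f\in B_v$, with
\begin{equation}\label{eq:cut}
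\{a\in\R^d:2\ip{a}{u}\le|u|^2-2-\epsilon\},\qquad\text{where }u=(g-f)/r_v .
\end{equation}
Let $x_f$ be the point of $P_f$ of least norm, and define
\[
\Phi_f=\frac1{\epsilon+|x_f|^2},
\]
with $\Phi_f=0$ if $P_f$ is empty. The values $\Phi_f$ never increase. Let $y$ be an optimal solution of the linear program defining $\tau^*$. The algorithm serves $v$ by the candidate $g\in B_v$ that minimizes the resulting value of $\sum_fy_f\Phi_f$. The least-norm point of a rational polyhedron can be found exactly in polynomial time~\cite{KTK}, so the algorithm is polynomial.

\begin{lemma}\label{lem:inside}
Suppose $v$ is about to be served and $f\in B_v$. Then $a=(v-f)/r_v$ lies in $P_f$.
\end{lemma}
\begin{proof}
Consider a constraint of $P_f$, created when an earlier voter of radius $r\le r_v$ was served by $g=f+ru$. Since $v$ is unsatisfied, $|r_va-ru|^2>(3+\epsilon)r_v^2$. Expanding and using $|a|\le1$ gives
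\[
2\ip{a}{u}<\frac r{r_v}|u|^2-(2+\epsilon)\frac{r_v}r\le|u|^2-2-\epsilon .\qedhere
\]
\end{proof}

The next lemma finds one distribution on $B_v$ that makes progress for all $f\in B_v$ at once. It rests on the optimality condition for minimum enclosing balls, which also underlies the core-sets of B\u{a}doiu and Clarkson~\cite{BC}.

\begin{lemma}\label{lem:drop}
Suppose $v$ is about to be served. There is a distribution on $g\in B_v$ under which, for every $f\in B_v$, the expected decrease of $\Phi_f$ is at least $1/72$.
\end{lemma}
\begin{proof}
Let the minimum enclosing ball of $B_v$ have center $o$ and radius $R$. The center is a convex combination of the points of $B_v$ on the boundary of this ball. Draw $g$ according to that combination. Then $\E|g-z|^2=|o-z|^2+R^2$ for every $z\in\R^d$. Taking $z=v$ shows that $R^2\le r_v^2-|o-v|^2$. Taking $z=f\in B_v$ shows that $\E|g-f|^2\le2R^2$.

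Fix $f\in B_v$, and put $a=(v-f)/r_v$, $b=(o-v)/r_v$ and $u=(g-f)/r_v$. We have
\[
|u|\le2,\qquad \E u=a+b,\qquad \E|u|^2\le2-2|b|^2 .
\]
Write $x=x_f$ and $\lambda=\epsilon+|x|^2$. By Lemma~\ref{lem:inside} and the minimality of $x$, we have $|x|\le1$ and $\ip{x}{a}\ge|x|^2$. Let
\[
X=2\ip{x}{u}-|u|^2+2+\epsilon
\]
be the amount by which $x$ violates the new constraint \eqref{eq:cut}. Then $X\le|x|^2+2+\epsilon\le4$, and
\[
\E X\ge2|x|^2+2\ip{x}{b}+2|b|^2+\epsilon\ge|x|^2+\epsilon=\lambda .
\]

Suppose that $X\ge\lambda/2$. If the new polyhedron is nonempty, let $x'$ be its least-norm point. Then $2\ip{x-x'}{u}\ge X$, so $|x-x'|\ge X/4$. Since $x'$ lies in the old polyhedron, $|x'|^2\ge|x|^2+|x-x'|^2$. Therefore $\Phi_f$ decreases by at least
\[
\frac1\lambda-\frac1{\lambda+X^2/16}=\frac{X^2}{\lambda(16\lambda+X^2)}\ge\frac X{36\lambda},
\]
where we used $16\lambda\le32X$ and $X^2\le4X$. If the new polyhedron is empty, the decrease is $1/\lambda$, which is larger still.

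It follows that, for every value of $X$, the decrease is at least $(X-\lambda/2)/(36\lambda)$. Taking expectations proves the lemma.
\end{proof}

Since $\sum_{f\in B_v}y_f\ge1$, the best choice of $g$ lowers $\sum_fy_f\Phi_f$ by at least $1/72$. This sum starts at $\tau^*/\epsilon$ and stays nonnegative, so $|T|\le72\tau^*/\epsilon$.

For an election, we round the radii with $\eta=\epsilon/20$ and run the algorithm with $\epsilon/2$ in place of $\epsilon$. As $(3+\epsilon/2)(1+\epsilon/20)^2\le3+\epsilon$, we obtain the following.

\begin{theorem}\label{thm:above}
Given a Euclidean election in any dimension and a rational $0<\epsilon\le1$, one can compute in deterministic polynomial time a $\sqrt{3+\epsilon}$-optimal committee of size at most $144\tau^*/\epsilon\le144k/\epsilon$.
\end{theorem}

\section{Approximation for Every $\delta>1$}\label{sec:all}

We next show that Theorem~\ref{thm:main} is nearly tight. The bound in terms of $d$ is a packing argument. The bound in terms of $k$ combines double sampling~\cite{HW} with the perceptron bound~\cite{Nov}, as is customary for large-margin classifiers.

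\begin{theorem}\label{thm:all}
For every fixed $\delta>1$, one can compute in expected polynomial time a $\delta$-cover of size $O(\tau^*\min\{d,\log2\tau^*\})$. In particular, one can compute a $\delta$-optimal committee of size $O(k\min\{d,\log k\})$.
\end{theorem}
\begin{proof}
Fix a rational $0<\epsilon\le1$ with $1+\epsilon<\delta$. We give two algorithms for a $(1+\epsilon)$-cover, and return the smaller output.

\emph{The bound in $d$.} Scan the voters in nondecreasing order of radius. Keep $v$ unless some previously kept voter $v'$ has $|v-v'|+r_{v'}\le(1+\epsilon)r_v$. Any set that meets $B_v$ for all kept $v$ is a $(1+\epsilon)$-cover.

Suppose $v'$ is kept before $v$, and $f\in B_{v'}\cap B_v$. Then $|v-v'|>\epsilon r_v$ and $r_v<2r_{v'}/\epsilon$. Let $r$ be the least radius among the kept voters $v$ with $f\in B_v$. These voters lie within $2r/\epsilon$ of $f$ and are pairwise more than $\epsilon r$ apart. So there are at most $D=(1+4/\epsilon^2)^d$ of them. The greedy hitting set for the kept voters therefore has size at most $(1+\ln D)\tau^*=O(d\tau^*)$~\cite{Lov}.

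\emph{The bound in $\tau^*$.} Let $X$ be a multiset of $2s$ candidates. We claim that there is a family of $s^{O(1/\epsilon^2)}$ subsets of $X$ with the following property. For each voter $v$, some member of the family contains $X\cap B_v$ and lies within distance $(1+\epsilon)r_v$ of $v$.

Write $r=r_v$, and assume $X\cap B_v\ne\emptyset$. Move the origin to a point of $X\cap B_v$, and let $R\le2r$ be the largest norm in $X\cap B_v$. If $R=0$, take the elements of $X$ at the origin. Otherwise let $X'=\{c\in X:|c|\le R\}$, and define
\[
\psi(c)=\Big(\frac cR,\frac{|c|^2}{R^2},1\Big),\qquad u=\big(2Rv,\,-R^2,\,(1+\epsilon)r^2-|v|^2\big).
\]
We have $|\psi(c)|^2\le3$ on $X'$, and $|u|^2\le36r^4$. Also $\ip{u}{\psi(c)}=(1+\epsilon)r^2-|c-v|^2$. This is at least $\epsilon r^2$ if $c\in B_v$, and at most $-\epsilon r^2$ if $|c-v|>(1+\epsilon)r$. By the perceptron bound, some signed sum $u'$ of at most $108/\epsilon^2$ vectors $\psi(c)$, with $c\in X'$, gives the same signs as $u$ on these two parts of $X'$. The set $\{c\in X':\ip{u'}{\psi(c)}>0\}$ is as required. It is specified by $O(1/\epsilon^2)$ elements of $X$ and as many signs, which proves the claim.

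Now let $T$ consist of $s\ge8\tau^*$ independent draws from the distribution $y/\tau^*$, where $y$ is an optimal solution of the linear program. Let $T'$ consist of $s$ further draws. Suppose $T$ has no member within $(1+\epsilon)r_v$ of some voter $v$. By Chebyshev's inequality, with probability at least $1/2$ at least $s/(2\tau^*)$ draws of $T'$ fall in $B_v$. In that event, some member of the family for $X=T\cup T'$ has at least $s/(2\tau^*)$ elements, all of them in $T'$. Given $X$, a fixed set of $j$ draws lies in $T'$ with probability at most $2^{-j}$. So $T$ fails with probability at most $2s^{O(1/\epsilon^2)}2^{-s/(2\tau^*)}$. This is below $1/2$ for a suitable $s=O(\tau^*\log2\tau^*)$. We resample until $T$ is a $(1+\epsilon)$-cover.
\end{proof}

\subsection{Worst-Case Scores}

Sonar, Suri and Xue showed that, in each fixed dimension, some committee of size $k$ has score $O((m/k)\log k)$. For $\delta$-scores we obtain bounds that are uniform in the dimension, together with lower bounds.

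\begin{theorem}\label{thm:score}
Let $2\le k\le m$.
\begin{enumerate}
\item[(i)] For fixed $\delta>1$, every election in $\R^d$ has a committee of size $k$ with $\delta$-score $O((m/k)\min\{d,\log k\})$. If $\delta<\sqrt3$, there are elections with arbitrarily large $k$ in which every committee of size $k$ has $\delta$-score at least $(m/k)\Lambda/(\log\Lambda)^{O(1)}$, where $\Lambda=\max\{d,\log k\}$. The constants depend on $\delta$.
\item[(ii)] For $\delta^2=3+\epsilon$ with $0<\epsilon\le1/8$, every Euclidean election has a committee of size $k$ with $\delta$-score $O(m/(\epsilon k))$. For each such $\epsilon$, there are an election and a value of $k$ for which every committee of size $k$ has $\delta$-score $\Omega(m/(\epsilon k))$. The constants are absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
With radii $r_v=d_v(\sigma)$, the weights $y_c=1/\sigma$ show that $\tau^*\le m/\sigma$. When $\tau^*\le k$, the algorithms of Sections~\ref{sec:all} and~\ref{sec:above} return $\delta$-covers of size at most $\beta\tau^*$. Here $\beta\ge1$ is $O(\min\{d,\log k\})$ and $O(1/\epsilon)$, respectively. Taking $\sigma=\lceil\beta m/k\rceil$ proves the upper bounds. If this value exceeds $m$, they hold trivially.

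For the lower bounds, let $H$ be the complete $K$-uniform hypergraph on $2K$ vertices, and put $k=\lfloor\kappa\mu\rfloor$. Every vertex cover of $H$ has more than $K$ vertices. By Lemma~\ref{lem:no} and Markov's inequality, with positive probability $m\le2\mu$ and no $k$ candidate lines cover all voters. In particular $k<m=O(k)$.

For (i), use the embedding and projection from Theorem~\ref{thm:main}, without padding. Every voter has at least $K$ near candidates, so every committee of size $k$ has $\delta$-score greater than $K$. By \eqref{eq:size}, $\Lambda=O(K(\log K)^p)$, and so $K=\Omega(\Lambda/(\log\Lambda)^p)$. Also, $k$ tends to infinity with $K$.

For (ii), use the embedding from Theorem~\ref{thm:near} with $K=\lfloor1/(2\epsilon)\rfloor$. Again every committee of size $k$ has $\delta$-score greater than $K$.
\end{proof}

\section{Concluding Remarks}

Under standard complexity assumptions, we have nearly determined how much larger a $\delta$-optimal committee must be in Euclidean elections of unbounded dimension. The factor is $(\log k)^{1-o(1)}$ for $1<\delta<\sqrt3$, and $\Theta(1/(\delta-\sqrt3))$ as $\delta$ decreases to $\sqrt3$.

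Several questions remain. At $\delta=\sqrt3$, is the factor closer to $\sqrt{\log k}$ or to $\log k$? Below $\sqrt3$, Theorem~\ref{thm:score} leaves a power of $\log\log k$ undecided, and we do not know whether a constant distance slack always saves an unbounded factor over $\log k$. Finally, for committees of size exactly $k$, we do not know whether $\delta=1+\sqrt3$ can be improved.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:source}}\label{app:source}

We follow the usual route from Label Cover to hypergraph vertex cover, as in~\cite{DGKR}, with pairwise independent hash functions in place of the long code.

A Label Cover instance consists of a bipartite graph with sides $X$ and $Y$, a label set $\Sigma$, and a set of allowed label pairs for each edge. The PCP theorem and parallel repetition~\cite{Raz,Fei} give, in time $\nu^{O(\log q)}$, a biregular instance with $16\le|\Sigma|\le q^{O(1)}$ and the following property. If $\phi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $1/(512q^2)$ fraction of them. Duplicating the vertices of each side does not change the optimal fraction, so we may assume that $|X|=|Y|$.

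Identify $\Sigma$ with a subset of $\F_q^j$, where $|\Sigma|\le q^j<q|\Sigma|$. There are $J=q^{j+1}$ affine maps $h:\F_q^j\to\F_q$. Say that $h$ \emph{kills} a label $a$ if $h(a)=0$. A random map kills each label with probability $1/q$, and these events are pairwise independent. Put $K_0=\lceil2q\ln|\Sigma|\rceil$ and $K=2K_0$. Note that $K_0\le J/2$.

The vertices of $H$ are the pairs $(x,h)$ with $x\in X\cup Y$, so $N=2|X|J$. Consider an edge $xy$ of the graph, together with $K_0$ distinct maps at $x$ and $K_0$ distinct maps at $y$. These $K$ vertices form an edge of $H$ if, for every allowed pair $(a,b)$ of $xy$, one of the maps at $x$ kills $a$ or one of the maps at $y$ kills $b$.

Suppose a labeling satisfies all edges. The pairs $(x,h)$ such that $h$ kills the label of $x$ then form a vertex cover of size $N/q$.

Conversely, suppose some vertex cover has size less than $N/8$. Call $x\in X\cup Y$ \emph{light} if at least $J/2$ of the pairs $(x,h)$ are outside the cover. Fewer than $|X|/2$ vertices are not light. By regularity, more than half of the edges have two light endpoints.

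Let $L\subseteq\Sigma$ have at least $16q$ labels. By Chebyshev's inequality, a random map kills fewer than $|L|/(2q)$ of them with probability at most $4q/|L|\le1/4$. So at a light vertex, some map outside the cover kills at least a $1/(2q)$ fraction of $L$. Start from $L=\Sigma$ and repeat this step on the surviving labels. After at most $K_0$ steps, fewer than $16q$ labels survive. Add further maps from outside the cover until there are exactly $K_0$, and let $L_x$ be the set of labels that none of them kills.

If $x$ and $y$ are adjacent and light, then $L_x\times L_y$ contains an allowed pair. Otherwise their $K$ chosen maps would form an edge of $H$ disjoint from the cover. Now give each light vertex with a nonempty list a uniformly random label from that list, and label the other vertices arbitrarily. The expected fraction of satisfied edges exceeds $1/(2(16q)^2)=1/(512q^2)$. Hence $\phi$ is satisfiable. \qed

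\section{Proof of Lemma~\ref{lem:containers}}\label{app:containers}

The argument is that of Campos and Samotij~\cite{CS}. For disjoint sets $S,R\subseteq W$, let
\[
\pi(S,R)=\Pr[S\cup R_\theta\in\I].
\]
Fix an order on $W$. Given $I\in\I$, start with $S=\emptyset$ and $R=W$. As long as some $v\in R$ satisfies
\[
\pi(S\cup\{v\},R\setminus\{v\})<(1-\xi)\,\pi(S,R),
\]
take the first such $v$, remove it from $R$, and add it to $S$ if $v\in I$. The collection consists of the final pairs over all $I\in\I$. Throughout the process $S\subseteq I\subseteq S\cup R$, which proves (i). An examined element belongs to $I$ exactly when it belongs to the final $S$. So the final $S$ determines the whole run, and hence $R$.

To bound $|S|$, consider $\Psi=\pi(S,R)(1-\theta)^{-|R|}$. We always have $\Psi\ge1$, because $S\in\I$ and $R_\theta$ is empty with probability $(1-\theta)^{|R|}$. Initially $\Psi\le(1-\theta)^{-|W|}\le e^{2\theta|W|}$. A step with $v\notin I$ does not increase $\Psi$, since $(1-\theta)\pi(S,R\setminus\{v\})\le\pi(S,R)$. A step with $v\in I$ multiplies $\Psi$ by less than $1-\xi$. Therefore $|S|\le2\theta|W|/\xi$.

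Now take a final pair $(S,R)$, and let $G$ be distributed as $R_\theta$ conditioned on $S\cup R_\theta\in\I$. Since the process has stopped, $\Pr[v\in G]\ge(1-\xi)\theta$ for every $v\in R$. Reveal $G$ in order, and let $g_v$ be the conditional probability that $v\in G$ given the earlier elements. As $\I$ is closed under taking subsets, $g_v\le\theta$.

Let $D(g)$ be the relative entropy of a Bernoulli variable of mean $g$ with respect to one of mean $\theta$. This function is convex and $D(\theta)=0$. So $D(g)\le(1-g/\theta)D(0)$ on $[0,\theta]$, where $D(0)=-\ln(1-\theta)$. The relative entropy of $G$ with respect to $R_\theta$ equals $-\ln\pi(S,R)$. By the chain rule,
\[
-\ln\pi(S,R)=\sum_{v\in R}\E D(g_v)\le-\xi|R|\ln(1-\theta).
\]
Thus $\Pr[R_\theta\in\I]\ge\pi(S,R)\ge(1-\theta)^{\xi|W|}$, which completes (ii). \qed

\end{appendices}
\end{document}
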